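\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}

\title{Observation times for the Kolmogorov equation in the whole space: counterexamples and Pisot numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov equation is known to be observable from every set of times of positive measure when the observation region contains balls of a fixed radius within a fixed distance of every point. We show that this can fail as soon as the distance is allowed to grow with the velocity, however slowly. For any countable family of compact sets of times, we construct such a region which observes from a measurable set $E$ if and only if $E$ cannot be covered, up to arbitrarily small measure, by a translate of a member of the family. One of these regions observes from every interval $(0,T)$ with cost $e^{C(1+1/T^3)}$, but not from a subset of $(0,1)$ of measure close to $1$. We also study regions which are quasi-periodic in position, satisfy a geometric control condition, and have a wavelength tending slowly to infinity with the velocity. They all observe from the Cantor set of ratio $1/\theta<1/2$ if and only if $\theta$ is not a Pisot number.

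\medskip
\noindent\textbf{R\'esum\'e. Temps d'observation pour l'\'equation de Kolmogorov.}
Nous construisons un ouvert qui observe l'\'equation de Kolmogorov sur tout intervalle de temps, mais pas sur un certain ensemble de temps de mesure positive. Pour une classe d'ouverts quasi-p\'eriodiques dont la longueur d'onde cro\^it lentement avec la vitesse, nous relions l'observabilit\'e sur un ensemble de Cantor aux nombres de Pisot.
\end{abstract}

\section{Introduction and the main results}

Let $d\geq1$. This Note concerns the sets of times at which one can observe the Kolmogorov equation
\begin{equation}\label{K}
\left\{\begin{array}{ll}
(\partial_t+v\cdot\nabla_x-\Delta_v)g=0, & t>0,\ (x,v)\in\R^d\times\R^d,\\
g(0)=g_0\in L^2(\R^{2d}).
\end{array}\right.
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\R^{2d})$, and recall that $t\mapsto\|g(t)\|$ is nonincreasing. Given $\omega\subset\R^{2d}$, $T>0$ and a measurable set $E\subset(0,T)$, the observability estimate reads
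\begin{equation}\label{obs}
\|g(T)\|\leq C_{obs}\int_E\|g(t)\|_{L^2(\omega)}\dd t\quad\text{for every solution of (\ref{K})}.
\end{equation}

\begin{definition}[See \cite{RM}]\label{def-RM}
An open set $\omega\subset\R^n$ is an \emph{observability open set} if, for some $\delta,r>0$, every point of $\R^n$ lies within distance $\delta$ of the centre of a ball of radius $r$ contained in $\omega$.
\end{definition}

Le Rousseau and Moyano \cite{RM} obtained observability on time intervals from a product of two such subsets of $\R^d$. Zhang \cite{Z} treated every observability open set of $\R^{2d}$. He proved a H\"older estimate at one point in time and, by the telescoping method of \cite{PW,AEWZ}, deduced (\ref{obs}) for every $E$ of positive measure, with $C_{obs}=e^{C(1+1/T^3)}$ for $E=(0,T)$. Observability from time sets of positive measure was later extended to thick sets $\omega$ \cite{BEPS}; see also \cite{GS}. An integral thickness condition along the free transport is necessary \cite{BEPS}, and it characterizes approximate null controllability with uniform cost \cite{AM}. For the heat equation, even a geometric sequence of times suffices \cite{BM}.

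These results suggest that the shape of $E$ plays no role. For analytic semigroups there is a theorem to this effect: Wang and Zhang \cite{WZ} proved that observability on short intervals with cost $e^{C/T^k}$ implies observability from every time set of positive measure. The Kolmogorov semigroup is not analytic, and we show that the shape of $E$ becomes decisive as soon as the constant $\delta$ in Definition \ref{def-RM} is replaced by an unbounded function of $|v|$.

\begin{definition}
A \emph{gauge} is a continuous, concave and unbounded function $h:[0,\infty)\to[1,\infty)$ with $h(R)\leq C(\log(2+R))^{1/4}$ for some $C>0$. A set $\omega$ is \emph{blind} on a compact set $K\subset[0,\infty)$ if there are solutions $g_j$ of (\ref{K}) such that $\|g_j(t)\|$ is positive and independent of $j$ for each $t\geq0$, while
\[
\sup_{t\in K}\|g_j(t)\|_{L^2(\omega)}\to0\quad\text{as }j\to\infty.
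\]
\end{definition}

A gauge may grow as slowly as we like. Blindness rules out (\ref{obs}) for $E\subset K$, with any finite measure in place of $\mathrm dt$, and it also rules out H\"older estimates. Our first result says that the time sets from which observability fails can be prescribed.

\begin{theorem}\label{thm1}
Let $h$ be a gauge and let $\mathcal K$ be a nonempty, finite or countable family of nonempty compact subsets of $\R$. Put
\[
m(E)=\inf\big\{|E\setminus(K+s)|;\ K\in\mathcal K,\ s\in\R\big\}.
\]
There is an open set $\omega\subset\R^{2d}$ with the following properties.
\begin{enumerate}
\item[(i)] Every $(x,v)$ lies within distance $2h(|v|)$ of the centre of a unit ball contained in $\omega$.
\item[(ii)] For $T>0$ and measurable $E\subset(0,T)$, the estimate (\ref{obs}) holds if and only if $m(E)>0$. In that case its best constant satisfies
\begin{equation}\label{cost}
\frac{c}{m(E)}\leq C_{obs}\leq\frac{\exp\big(C|E\cap(0,t_*)|^{-3}\big)}{m(E\cap(t_*,T))}
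\end{equation}
for every $t_*\in(0,T)$ for which the right side is defined. Here $c,C>0$ depend only on $d$, $\omega$ and $\max\{T,1\}$.
\item[(iii)] $\omega$ is blind on $(K+s)\cap[0,\infty)$ for all $K\in\mathcal K$ and $s\in\R$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $h$ be a gauge. In each case below, the open set $\omega$ can be chosen with property (i) of Theorem \ref{thm1}.
\begin{enumerate}
\item[(a)] For each $\varepsilon\in(0,1)$ there are $\omega$ and a compact set $K\subset[0,1]$ with $|K|\geq1-\varepsilon$ such that $\omega$ is blind on $K$, although (\ref{obs}) holds for all $T>0$ with $E=(0,T)$ and $C_{obs}=e^{C(1+1/T^3)}$.
\item[(b)] For each nonempty nowhere dense compact set $K\subset[0,\infty)$, some $\omega$ is blind on $K$ and satisfies (\ref{obs}) whenever $E$ is an interval of positive length.
\item[(c)] For each nonempty compact null set $K\subset[0,\infty)$, some $\omega$ is blind on $K$ and satisfies (\ref{obs}) whenever $|E|>0$, with $C_{obs}=e^{C(1+1/T^3)}$ for $E=(0,T)$.
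\item[(d)] There is $\omega$ for which (\ref{obs}) holds if and only if $|E|>1$.
\end{enumerate}
\end{corollary}

By (a), Zhang's estimate from measurable time sets does not extend to any unbounded $\delta=\delta(|v|)$ of the above form, even among regions that have his cost on intervals. It also shows that analyticity cannot be dropped from the theorem of \cite{WZ}, even for (\ref{K}). By (c), no compact null set of times works for all the regions that satisfy Zhang's conclusion.

The regions of Theorem \ref{thm1} are built to order. Our second result concerns an explicit class. A real trigonometric polynomial $P$ on $\R^d$, with arbitrary real frequencies, is called \emph{admissible} if there are $L,c_0>0$ such that every segment of length $L$ contains a point where $P\geq c_0$. For $d=1$ this only means that $\sup P>0$. Given a gauge $h$, set
\[
\omega_P=\big\{(x,v)\in\R^{2d};\ P\big(x/h(|v|)\big)>0\big\}.
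\]
With $h\equiv1$, this formula would give an observability open set. For $\theta\geq2$, let $\mu_\theta$ be the law of $(\theta-1)\sum_{j\geq1}\epsilon_j\theta^{-j}$, where the $\epsilon_j$ are independent and uniform in $\{0,1\}$. Its support $\mathcal C_\theta\subset[0,1]$ is the Cantor set of ratio $1/\theta$ if $\theta>2$, and $\mu_2$ is Lebesgue measure on $[0,1]$. A \emph{Pisot number} is a real algebraic integer $\theta>1$ whose other conjugates lie in the open unit disc.

\begin{theorem}\label{thm2}
Let $h$ be a gauge and $\theta\geq2$.
\begin{enumerate}
\item[(i)] Suppose that $\theta=2$ or that $\theta$ is not a Pisot number. For every admissible $P$, every $T>0$ and every Borel set $E\subset(0,T)$ with $\mu_\theta(E)>0$, there is $C>0$ such that all solutions of (\ref{K}) satisfy
\[
\|g(T)\|\leq C\int_E\|g(t)\|_{L^2(\omega_P)}\dd\mu_\theta(t).
\]
\item[(ii)] If $\theta>2$ is a Pisot number, then $\omega_P$ is blind on $\mathcal C_\theta$ for some admissible $P$.
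\end{enumerate}
\end{theorem}

The case $\theta=2$ and a translation in time show that every $\omega_P$ satisfies (\ref{obs}) whenever $|E|>0$. Among null sets, size is not what decides. Every $\omega_P$ observes from $\mathcal C_{k+1/2}$, $k=2,3,\dots$, whose dimension tends to $0$, but one of them is blind on the middle-third Cantor set $\mathcal C_3$. Theorem \ref{thm2} is a counterpart of the theorem of Salem and Zygmund \cite{SZ,S}, by which $\mathcal C_\theta$, $\theta>2$, is a set of uniqueness for trigonometric series exactly when $\theta$ is a Pisot number. The arithmetic in our proof is theirs.

The negative statements come from translated wave packets, as in \cite{BEPS}. The work lies in the positive ones, which take two steps. First we adapt Zhang's argument to a weight that moves in time, and an early part of $E$ then controls the solution up to a loss at large velocities. (Other weighted one-time estimates, for the heat equation observed on a ball, are in \cite{WWZZ}.) Then the fast transport, during a later part of $E$, removes this loss.

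\section{A weighted spectral inequality}

A measurable set $S\subset\R^{2d}$ is \emph{$(\gamma,\ell_1,\ell_2)$-thick} if $|S\cap Q|\geq\gamma|Q|$ for every translate $Q$ of $[0,\ell_1]^d\times[0,\ell_2]^d$. We denote by $(\xi,\eta)$ the Fourier variables dual to $(x,v)$.

\begin{theorem}[Kovrijkine \cite{Ko}]\label{kov}
For $\gamma\in(0,1]$ there is $C=C(\gamma,d)$ such that
\[
\|f\|\leq e^{C(1+\ell_1N_1+\ell_2N_2)}\|f\|_{L^2(S)}
\]
whenever $S$ is $(\gamma,\ell_1,\ell_2)$-thick and $f\in L^2(\R^{2d})$ has spectrum in $\{|\xi|\leq N_1,\ |\eta|\leq N_2\}$.
\end{theorem}

Let $\rho:\R^d\to[1,\infty)$ be a $1$-Lipschitz function of $v$. Then
\begin{equation}\label{peetre}
\rho(v)\leq(1+|v-v'|)\rho(v')\quad\text{for all }v,v'\in\R^d.
\end{equation}
For $p\in\{3,7\}$ we consider the following condition on $(\omega,\rho)$.

\medskip
\noindent$(H_p)$\quad There are $\gamma,A>0$ such that, for every $\lambda\geq1$, the set $\omega\cup\{\rho(v)\geq e^{\lambda^4}\}$ is $(\gamma,\ell_1,A\lambda)$-thick, where $\ell_1=A$ if $p=3$ and $\ell_1=A\lambda$ if $p=7$.

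\begin{proposition}\label{spec}
Assume $(H_p)$. There is $C=C(d,\gamma,A)$ such that, for $0\leq\kappa'\leq\kappa\leq1$, $\lambda\geq1$ and $f$ as in Theorem \ref{kov},
\[
\|\rho^{-\kappa}f\|\leq e^{C(1+\ell_1N_1+\lambda(N_2+1))}\Big(\|\rho^{-\kappa}f\|_{L^2(\omega)}+e^{-(\kappa-\kappa')\lambda^4}\|\rho^{-\kappa'}f\|\Big).
\]
\end{proposition}

\begin{proof}
Fix a nonnegative Schwartz function $\sigma$ on $\R^d$ with integral $1$ and spectrum in the unit ball. Let $W=\sigma*\rho^{-\kappa}$. By (\ref{peetre}), $C^{-1}\rho^{-\kappa}\leq W\leq C\rho^{-\kappa}$ uniformly in $\kappa$. The function $W(v)f(x,v)$ belongs to $L^2$ and has spectrum in $\{|\xi|\leq N_1,\ |\eta|\leq N_2+1\}$. Apply Theorem \ref{kov} to it, with the set given by $(H_p)$, and note that $\rho^{-\kappa}\leq e^{-(\kappa-\kappa')\lambda^4}\rho^{-\kappa'}$ where $\rho\geq e^{\lambda^4}$.
\end{proof}

\section{A weighted decay inequality}

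Write $z=(x,v)$ and $\Phi_t(x,v)=(x+tv,v)$. Let $\Gamma$ be the Gaussian with $\hat\Gamma=\exp(-|\eta|^2-\xi\cdot\eta-|\xi|^2/3)$; the quadratic form in the exponent is negative definite. For a function $k$ on $\R^{2d}$, put $k_\tau(x,v)=\tau^{-2d}k(\tau^{-3/2}x,\tau^{-1/2}v)$. The explicit solution of (\ref{K}) (see \cite[Section 7.6]{H} or \cite[Section 3]{Z}) can be written
\begin{equation}\label{formula}
g(t)=\Gamma_\tau*\big(g(s)\circ\Phi_{-\tau}\big),\qquad \tau=t-s>0.
\end{equation}
In particular $g$ is smooth for $t>0$, and $g(t)\neq0$ if $g_0\neq0$. From now on we fix $T_1\geq1$, and constants may depend on $d$ and $T_1$.

\begin{proposition}\label{decay}
There are $C>0$ and $c\in(0,1]$ such that, for $0\leq s<t\leq T_1$, $\tau=t-s$ and $\kappa\in[0,1]$, every solution of (\ref{K}) satisfies
\begin{equation}\label{bounded}
\|\rho^{-\kappa}g(t)\|+\tau\|\rho^{-\kappa}\Delta_vg(t)\|\leq C\|\rho^{-\kappa}g(s)\|.
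\end{equation}
Moreover, for each $N\geq1$ we can write $g(t)=g^\flat+g^\sharp$, where $g^\flat\in L^2(\R^{2d})$ has spectrum in $\{|\xi|\leq2N\tau^{-3/2},\ |\eta|\leq2N\tau^{-1/2}\}$ and
\begin{equation}\label{tail}
\|\rho^{-\kappa}g^\sharp\|\leq Ce^{-cN^2}\|\rho^{-\kappa}g(s)\|.
\end{equation}
\end{proposition}

\begin{proof}
The map $\Phi_{-\tau}$ preserves the measure and the velocity. Hence (\ref{peetre}) and Young's inequality give
\[
\big\|\rho^{-\kappa}\big(k_\tau*(g(s)\circ\Phi_{-\tau})\big)\big\|\leq\sqrt{T_1}\,\|(1+|v|)k\|_{L^1}\,\|\rho^{-\kappa}g(s)\|.
\]
Taking $k=\Gamma$ and $k=\Delta_v\Gamma$ proves (\ref{bounded}). Let $\chi_0$ be a smooth function on $\R^{2d}$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Every Schwartz seminorm of $(1-\chi_0(\cdot/N))\hat\Gamma$ is $O(e^{-cN^2})$. Take for $k$ its inverse Fourier transform and set $g^\sharp=k_\tau*(g(s)\circ\Phi_{-\tau})$. This gives (\ref{tail}), and $g^\flat=g(t)-g^\sharp$ has the required spectrum.
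\end{proof}

\section{Weighted unique continuation and observability}

The next estimate replaces the one-time estimate of \cite{Z}. Its proof follows the same splitting of frequencies. The new point is that the weight decays faster at the later time, which pays for the large gaps of $\omega$. Put
\[
M(t)=\|\rho^{-t/T_1}g(t)\|,\qquad 0\leq t\leq T_1.
\]

\begin{proposition}\label{interp}
Assume $(H_p)$. For each $\alpha\in(0,1/2]$ there is $C_\alpha>0$ such that, for $0\leq s<t\leq T_1$ and every solution of (\ref{K}),
\[
M(t)\leq e^{C_\alpha(t-s)^{-p}}\,\|g(t)\|_{L^2(\omega)}^{1-\alpha}\,M(s)^\alpha.
\]
\end{proposition}

\begin{proof}
Let $\tau=t-s$, $\kappa=t/T_1$, $\kappa'=s/T_1$ and $N\geq1$. Proposition \ref{decay}, used with the exponent $\kappa'$, gives
\[
\|\rho^{-\kappa}g^\sharp\|\leq Ce^{-cN^2}M(s),\qquad\|\rho^{-\kappa'}g^\flat\|\leq CM(s).
\]
Apply Proposition \ref{spec} to $g^\flat$ with $\lambda=(T_1N^2/\tau)^{1/4}\geq1$, so that $(\kappa-\kappa')\lambda^4=N^2$. We obtain
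\[
M(t)\leq e^{B}\big(\|g(t)\|_{L^2(\omega)}+e^{-cN^2}M(s)\big),
\]
where $B=C(N\tau^{-3/2}+N^{3/2}\tau^{-3/4})$ if $p=3$, and $B=CN^{3/2}\tau^{-7/4}$ if $p=7$. In both cases, Young's inequality gives $B\leq\varepsilon N^2+C_\varepsilon\tau^{-p}$ for every $\varepsilon\in(0,c/2]$. Hence
\begin{equation}\label{split}
M(t)\leq e^{C_\varepsilon\tau^{-p}}\big(e^{\varepsilon N^2}\|g(t)\|_{L^2(\omega)}+e^{-cN^2/2}M(s)\big).
\end{equation}
Since $M(t)\leq CM(s)$ by (\ref{bounded}), this also holds for $0\leq N\leq1$ after enlarging $C_\varepsilon$.

Choose $\varepsilon$ with $\varepsilon/(\varepsilon+c/2)=\alpha$. If $\|g(t)\|_{L^2(\omega)}\geq M(s)$, the claim follows from $M(t)\leq CM(s)$. Otherwise, choose $N$ so that the two terms in (\ref{split}) are equal, or let $N\to\infty$ if the first one vanishes.
\end{proof}

\begin{proposition}\label{weak}
Assume $(H_p)$. Let $\mu$ be a measure on $[0,T_1]$ such that $\mu(I)\leq C_0|I|^\beta$ for all intervals $I$, where $\beta\in(0,1]$. There is $C>0$ such that, for $t_*\leq T_1$ and every $\mu$-measurable $E\subset[0,t_*]$ with $\mu(E)>0$, every solution of (\ref{K}) satisfies
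\[
\sup_{t_*\leq t\leq T_1}\|\rho^{-1}g(t)\|\leq\exp\big(C\mu(E)^{-p/\beta}\big)\int_E\|g(t)\|_{L^2(\omega)}\dd\mu(t).
\]
\end{proposition}

\begin{proof}
Let $Y$ be $2/\mu(E)$ times the integral on the right. By Chebyshev's inequality, the set $G=\{t\in E;\ \|g(t)\|_{L^2(\omega)}\leq Y\}$ has measure at least $\mu(E)/2$. Since $\mu$ has no atoms, there are $s_0>s_1>\cdots$ with $\mu(G\cap[0,s_j])=2^{-j}\mu(G)$. Pick $t_k\in G\cap(s_{2k+1},s_{2k}]$ for $k\geq0$. Then
\[
t_k-t_{k+1}\geq s_{2k+1}-s_{2k+2}\geq\big(4^{-k-1}\mu(G)/C_0\big)^{1/\beta}.
\]
Iterating Proposition \ref{interp} with $\alpha=\frac12\,4^{-p/\beta}$, we get for every $n\geq1$
\[
M(t_0)\leq\exp\Big(C\mu(E)^{-p/\beta}\sum_{k<n}2^{-k}\Big)\,Y^{1-\alpha^n}\|g_0\|^{\alpha^n}.
\]
Let $n\to\infty$. By (\ref{bounded}), $\|\rho^{-1}g(t)\|\leq CM(t_0)$ for $t_0\leq t\leq T_1$, and $t_0\leq t_*$. As $\mu(E)\leq C_0T_1^\beta$, the remaining factors are absorbed in the exponential.
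\end{proof}

\section{Proofs of Theorem \ref{thm1} and Corollary \ref{cor}}

We begin with the test solutions used in both theorems.

\begin{lemma}\label{packet}
Let $K\subset[0,\infty)$ be compact. If $\inf_{t\in K}\dist(\Phi_tz_j,\omega)\to\infty$ for some points $z_j\in\R^{2d}$, then $\omega$ is blind on $K$. One can take $g_j(t,z)=g_*(t,z-\Phi_tz_j)$, where $g_*$ is any fixed solution with $\|g_*(0)\|=1$.
\end{lemma}

\begin{proof}
Direct differentiation shows that $g_j$ solves (\ref{K}), and $\|g_j(t)\|=\|g_*(t)\|>0$. The set $\{g_*(t);\ t\in K\}$ is compact in $L^2$, so $\sup_{t\in K}\|g_*(t)\|_{L^2(|z|\geq R)}\to0$ as $R\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
\emph{Step 1: construction.} List $\mathcal K$ as a sequence $(K_n)_{n\geq1}$ in which every member occurs infinitely often. Choose $\varepsilon_n>0$ and $b_n\in C_c^\infty(\R;[0,1])$ such that
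\[
b_n(t)=1\ \text{ if }\dist(t,K_n)\leq\varepsilon_n,\qquad\int_{\R\setminus K_n}b_n\leq4^{-n}.
\]
Fix $\chi\in C_c^\infty((1/2,2);[0,1])$ equal to $1$ on $[3/4,5/4]$. Put $w_n=n^{1/4}$ and
\[
a_n(x,v)=\chi(v_1/V_n)\,b_n(x_1/v_1).
\]
This is the function $\chi(v_1)b_n(x_1/v_1)\in C_c^\infty(\R^2)$ evaluated at $(x_1,v_1)/V_n$. We can therefore choose $V_n$ inductively so large that the first and second derivatives of $a_n$ are bounded by $4^{-n}$, and
\begin{equation}\label{V}
V_n\geq\max\{4V_{n-1},2^{n+3}\},\qquad h(V_n/2)\geq w_n,\qquad 2w_n\big(1+\max_{t\in K_n}|t|\big)\leq\varepsilon_nV_n,
\end{equation}
with $V_0=0$. Define
\begin{gather*}
H_n=\big\{(x,v);\ |v_1-V_n|\leq w_n,\ \dist(x_1/v_1,K_n)\leq\varepsilon_n\big\},\qquad\omega=\R^{2d}\setminus\bigcup_nH_n,\\
a=1-\sum_na_n,\qquad\rho(v)=1+\sum_n\max\{2^n-|v_1-V_n|,0\}.
\end{gather*}
The bands $\mathcal B_n=\{V_n/2<v_1<2V_n\}$ are disjoint, and the $n$-th term of each sum is supported in $\mathcal B_n$. Thus $\omega$ is open, $0\leq a\leq\mathbf 1_\omega$, and $\rho$ is $1$-Lipschitz. Also $\rho\geq2^{n-1}$ on $H_n$ and $\rho\leq2^{n+1}$ on $\mathcal B_n$. In particular,
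\begin{equation}\label{a2}
|\nabla^2a|\leq C\rho^{-2}.
\end{equation}

We check (i). If $|v_1-V_n|\geq w_n+1$ for all $n$, the open unit ball centred at $(x,v)$ lies in $\omega$. Otherwise, move $v_1$ to the nearer of the points $V_n\pm(w_n+1)$. By (\ref{V}), the displacement is at most $w_n+1\leq2h(|v|)$.

We check $(H_3)$. The complement of $\omega\cup\{\rho\geq e^{\lambda^4}\}$ lies in the slabs $|v_1-V_n|\leq w_n$ with $2^{n-1}<e^{\lambda^4}$, and these have $w_n\leq2\lambda$. The doubled intervals $[V_n-w_n,V_n+3w_n]$ are disjoint. Those whose first half meets a given interval of length $24\lambda$ lie in an interval of length $36\lambda$. So the slabs cover at most $18\lambda$ of the given interval, and $(H_3)$ holds with $\gamma=1/4$ and $A=24$.

\smallskip
\emph{Step 2: blindness and the lower bound.} Let $K\in\mathcal K$ and $s\in\R$. For each $n$ with $K_n=K$, put $z_n=V_n(-se_1,e_1)$, where $e_1=(1,0,\dots,0)\in\R^d$. If $t\in K+s$ and $|(x,v)-\Phi_tz_n|\leq w_n$, then $|v_1-V_n|\leq w_n$ and
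\[
|x_1/v_1-(t-s)|\leq2w_n(1+|t-s|)/V_n\leq\varepsilon_n.
\]
Thus $(x,v)\in H_n$, which shows that $\dist(\Phi_tz_n,\omega)\geq w_n$. Lemma \ref{packet} gives (iii).

Let $T_1=\max\{T,1\}$. Inserting these solutions in (\ref{obs}) and letting $n\to\infty$, we get
\[
\|g_*(T_1)\|\leq C_{obs}\,|E\setminus(K+s)|.
\]
Hence (\ref{obs}) forces $m(E)>0$ and the lower bound in (\ref{cost}).

\smallskip
\emph{Step 3: observability up to a weighted remainder.} We claim that, for every measurable $D\subset(t_*,T)$,
\begin{equation}\label{escape}
m(D)\|g(T)\|^2\leq\int_D\|g(t)\|_{L^2(\omega)}^2\dd t+C\sup_{t_*\leq t\leq T}\|\rho^{-1}g(t)\|^2,
\end{equation}
with $C$ independent of $D$ and $t_*$. By density we may take $g_0$ in the Schwartz class. Set
\[
\phi(t,z)=\int_{D\cap(0,t)}a(\Phi_{s-t}z)\dd s.
\]
Then $\phi\geq0$, $\phi(t_*,\cdot)=0$ and $(\partial_t+v\cdot\nabla_x)\phi=\mathbf 1_D(t)a$. By (\ref{a2}), $|\Delta_v\phi|\leq C\rho^{-2}$. Multiply the inequality
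\[
(\partial_t+v\cdot\nabla_x-\Delta_v)|g|^2=-2|\nabla_vg|^2\leq0
\]
by $\phi$ and integrate by parts. This gives
\begin{equation}\label{energy}
\int\phi(T,z)|g(T,z)|^2\dd z\leq\int_D\|g(t)\|_{L^2(\omega)}^2\dd t+C\int_{t_*}^T\|\rho^{-1}g(t)\|^2\dd t.
\end{equation}
Outside the bands, $\phi(T,z)=|D|\geq m(D)$. For $z\in\mathcal B_n$, put $s_0=T-x_1/v_1$. Then $a(\Phi_{s-T}z)\geq1-b_n(s-s_0)$, so
\[
\phi(T,z)\geq|D\setminus(K_n+s_0)|-4^{-n}\geq m(D)-4\rho(v)^{-2}.
\]
Together with (\ref{energy}), this proves (\ref{escape}).

\smallskip
\emph{Step 4: the upper bound.} Let $E_0=E\cap(0,t_*)$ and $E_1=E\cap(t_*,T)$. Assume that $|E_0|>0$ and $m_1=m(E_1)>0$. If $m(E)>0$, this holds when $t_*$ is chosen with $|E_0|=m(E)/2$. Put
\[
X=\int_E\|g(t)\|_{L^2(\omega)}\dd t,\qquad D=\big\{t\in E_1;\ \|g(t)\|_{L^2(\omega)}\leq2X/m_1\big\}.
\]
Then $|E_1\setminus D|\leq m_1/2$, so $m(D)\geq m_1/2$. We bound the last term of (\ref{escape}) by Proposition \ref{weak}, applied to $E_0$ and Lebesgue measure with $p=3$. We obtain
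\[
\frac{m_1}{2}\|g(T)\|^2\leq\frac{2X^2}{m_1}+C\exp\big(C|E_0|^{-3}\big)X^2.
\]
Since $m_1,|E_0|\leq T_1$, this gives the upper bound in (\ref{cost}), and (ii) is proved. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.} In (a), (b) and (c) we apply Theorem \ref{thm1} with $\mathcal K=\{K\}$. It suffices to prove the bounds on the cost for $T\leq1$, because $\|g(t)\|$ is nonincreasing.

(a) Take
\[
K=[0,1]\setminus\bigcup_{k\geq1}\bigcup_{j\in\Z}\big(j2^{-k},\,j2^{-k}+\varepsilon4^{-k}\big).
\]
Then $|K|\geq1-\varepsilon$. An interval $I$ of length at most $1$ contains a dyadic interval of length $2^{-k}\in(|I|/4,|I|/2]$, and so does each translate of $I$. Hence $m(I)\geq\varepsilon|I|^2/16$. Now use (\ref{cost}) with $t_*=T/2$.

(b) For a bounded interval $I$ of positive length, the function $s\mapsto|I\setminus(K+s)|$ is continuous, positive, and equal to $|I|$ for large $|s|$. Hence $m(I)>0$.

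(c) Here $m(E)=|E|$. For $E=(0,T)$, use (\ref{cost}) with $t_*=T/2$.

(d) Let $\mathcal K$ consist of the finite unions of compact intervals with rational endpoints that have measure at most $1$. A bounded measurable set can be approximated in measure by finite unions of such intervals, so $m(E)=\max\{|E|-1,0\}$. \qed

\section{Proof of Theorem \ref{thm2}}

Write $\mu=\mu_\theta$. The \emph{basic intervals of level $k$} are the $2^k$ intervals
\[
J=t_J+\theta^{-k}[0,1],\qquad t_J=(\theta-1)\sum_{j\leq k}\epsilon_j\theta^{-j}.
\]
They have disjoint interiors, and the restriction of $\mu$ to $J$ is $2^{-k}$ times the image of $\mu$ under $t\mapsto t_J+\theta^{-k}t$. It follows that $\mu(I)\leq C|I|^\beta$ for all intervals $I$, with $\beta=\log2/\log\theta$.

We use Salem's theorem \cite[Chapter IV]{S}: \emph{for $\theta>2$, the Fourier transform $\hat\mu_\theta$ tends to $0$ at infinity if and only if $\theta$ is not a Pisot number.} Clearly $\hat\mu_2$ also tends to $0$.

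\begin{lemma}\label{equi}
Suppose that $\hat\mu$ tends to $0$ at infinity and that $P$ is admissible. There are $\Lambda\geq1$ and $\gamma_0\in(0,1)$ such that
\[
\mu\{t;\ P(y+tu)>0\}\geq\gamma_0\quad\text{for all }y,u\in\R^d\text{ with }|u|\geq\Lambda.
\]
\end{lemma}

\begin{proof}
Since $P$ is Lipschitz, there is $\gamma_0>0$ such that $P\geq c_0/2$ on a proportion at least $4\gamma_0$ of every segment of length $L$. Let $\psi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,0]$ and to $1$ on $[c_0/2,\infty)$. By the Weierstrass theorem, there is a real trigonometric polynomial $F(y)=\sum_kc_ke^{i\xi_k\cdot y}$ with $|F-\psi(P)|\leq\gamma_0$. Let $e=u/|u|$ and
\[
F_e(y)=\frac1L\int_0^LF(y+se)\dd s.
\]
Then $F_e\geq3\gamma_0$, and
\[
\Big|\int(F-F_e)(y+tu)\dd\mu(t)\Big|\leq L\sum_k|c_k|\,|\xi_k\cdot e|\,\big|\hat\mu(|u|\,\xi_k\cdot e)\big|.
\]
The function $r\,\hat\mu(|u|r)$ tends to $0$ as $|u|\to\infty$, uniformly for bounded $r$. So the right side is at most $\gamma_0$ for large $|u|$, uniformly in $y$ and $e$. Then $\int\psi(P(y+tu))\dd\mu(t)\geq\gamma_0$.
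\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2} (i).}
Take $\omega=\omega_P$, $\rho(v)=(1+|v|)^{1/4}$ and $T_1=1$. Constants may now depend on $h$, $P$, $\theta$ and $E$, but not on $g$. Put $X=\int_E\|g(t)\|_{L^2(\omega)}\dd\mu(t)$.

\smallskip
\emph{Step 1: the weighted bound.} The first sentence of the proof of Lemma \ref{equi} and Fubini's theorem show that $\{P>0\}$ fills a proportion at least $2\gamma_0$ of every cube in $\R^d$ with side at least $L$. If $\rho(v)<e^{\lambda^4}$ and $\lambda\geq1$, then $h(|v|)\leq C\lambda$. Considering the sections at fixed $v$, we see that $(H_7)$ holds.

Choose $t_*$ such that $E\cap(0,t_*)$ and $E\cap(t_*,T)$ both have positive $\mu$-measure. By the martingale convergence theorem, there is a basic interval $J_0\subset(t_*,1]$, of level $k_0$ say, with
\[
\mu(J_0\setminus E)\leq\gamma_0\mu(J_0)/8.
\]
Proposition \ref{weak} gives $\|\rho^{-1}g(t_*)\|\leq CX$. Since $J_0$ is at positive distance from $t_*$, (\ref{bounded}) yields
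\begin{equation}\label{rem}
\|\rho^{-1}g(t)\|+\|\rho^{-1}\Delta_vg(t)\|\leq CX\quad\text{for }t\in J_0.
\end{equation}

\emph{Step 2: good times.} Let
\[
D=\Big\{t\in E\cap J_0;\ \|g(t)\|_{L^2(\omega)}\leq\frac{8X}{\gamma_0\mu(J_0)}\Big\}.
\]
By Chebyshev's inequality, $\mu(J_0\setminus D)\leq\gamma_0\mu(J_0)/4$. Call a basic interval $J\subset J_0$ \emph{bad} if $\mu(J\setminus D)>\gamma_0\mu(J)/2$. The maximal bad intervals have disjoint interiors, so their total $\mu$-measure is at most $\mu(J_0)/2$. The set $G$ of points of $D$ that lie in no bad interval therefore satisfies $\mu(G)\geq\mu(J_0)/4$.

\smallskip
\emph{Step 3: sampling along trajectories.} Let $f(t,z)=g(t,\Phi_tz)$, so that $\partial_tf(t,z)=(\Delta_vg)(t,\Phi_tz)$. Fix $R$ such that $|v|/h(|v|)\geq\Lambda\theta^{k_0}$ for $|v|\geq R$. Given $z=(x,v)$ with $|v|\geq R$, choose $k\geq k_0$ with
\[
\Lambda\leq\theta^{-k}|v|/h(|v|)<\theta\Lambda.
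\]
Let $J\subset J_0$ be a basic interval of level $k$ that meets $G$. Apply Lemma \ref{equi} with $y=(x+t_Jv)/h(|v|)$ and $u=\theta^{-k}v/h(|v|)$. It shows that $\mu\{t\in J;\ \Phi_tz\in\omega\}\geq\gamma_0\mu(J)$. As $J$ is not bad, the set
\[
D_{J,z}=\{t\in J\cap D;\ \Phi_tz\in\omega\}
\]
has $\mu$-measure at least $\gamma_0\mu(J)/2$. For $t,t'\in J$ we have
\[
|f(t,z)|^2\leq2|f(t',z)|^2+2|J|\int_J|\partial_sf(s,z)|^2\dd s,
\]
and $|J|=\theta^{-k}\leq\theta\Lambda h(|v|)/|v|\leq C\rho(v)^{-2}$. With respect to $\mu$, average over $t'\in D_{J,z}$ and integrate over $t\in J$. Summing over $J$, we obtain
\[
\int_G|f(t,z)|^2\dd\mu(t)\leq\frac4{\gamma_0}\int_D\mathbf 1_\omega(\Phi_tz)|f(t,z)|^2\dd\mu(t)+C\rho(v)^{-2}\int_{J_0}|\partial_sf(s,z)|^2\dd s.
\]
For $|v|<R$, the left side is at most $C\rho(v)^{-2}\int_{J_0}|f(t,z)|^2\dd\mu(t)$. Integrate in $z$, and use the definition of $D$ and (\ref{rem}). Since $G\subset(0,T)$, we get
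\[
\mu(G)\|g(T)\|^2\leq\int_G\|g(t)\|^2\dd\mu(t)\leq CX^2.
\]
This proves (i). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2} (ii).}
\emph{Step 1: choice of $P$.} This is a form of the argument of Salem and Zygmund. Let $\theta_1=\theta,\theta_2,\dots,\theta_n$ be the conjugates of $\theta$, and put $\mathbf u_i=(1,\theta_i,\dots,\theta_i^{n-1})\in\mathbb C^n$. These vectors are linearly independent, so the real subspace
\[
H=\R^n\cap\operatorname{span}_{\mathbb C}(\mathbf u_2,\dots,\mathbf u_n)
\]
does not contain $\mathbf u_1$. (If $n=1$, then $H=\{0\}$.) For $j\geq0$, put $\mathbf r_j=\sum_{i\geq2}\theta_i^j\mathbf u_i$. The coordinates of $\theta^j\mathbf u_1+\mathbf r_j$ are traces of algebraic integers, so this vector lies in $\Z^n$ and $\mathbf r_j\in H$. Since $\theta$ is a Pisot number, $\sum_j|\mathbf r_j|<\infty$. Let $B$ be the closed ball of $H$ centred at $0$ with this radius.

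Let $\mathcal C'=\mathcal C_\theta/(\theta-1)$, which is a null set because $\theta>2$. For $k\geq0$, every element of $\theta^k\mathcal C'$ is the sum of an element of $\mathcal C'$ and of distinct powers $\theta^j$ with $j\geq0$. Therefore
\begin{equation}\label{window}
(\theta^k\mathcal C')\,\mathbf u_1\subset\mathcal C'\mathbf u_1+B+\Z^n\quad\text{for all }k\geq0.
\end{equation}
The compact set $\mathcal C'\mathbf u_1+B$ is null by Fubini's theorem. Its image $Z$ in $\R^n/\Z^n$ is thus a proper compact subset. Choose a real trigonometric polynomial $q$ on $\R^n/\Z^n$ with $|q|\leq1/(2d)$ on $Z$ and $\max q>2$. Define
\[
P(x)=\sum_{i=1}^dq(x_i\mathbf u_1)^2-1.
\]

The coordinates of $\mathbf u_1$ are linearly independent over $\mathbb Q$, so the linear flow in the direction $\mathbf u_1$ on the torus is minimal. Hence $\{r\in\R;\ q(r\mathbf u_1)\geq2\}$ meets every interval of some fixed length. On a segment of length $L$ in $\R^d$, some coordinate runs through an interval of length at least $L/\sqrt d$. It follows that $P$ is admissible.

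Put $\mathbf e=(1,\dots,1)\in\R^d$ and $\lambda_k=\theta^k/(\theta-1)$. By (\ref{window}),
\begin{equation}\label{neg}
P(t\lambda_k\mathbf e)\leq-3/4\quad\text{for all }t\in\mathcal C_\theta\text{ and }k\geq0.
\end{equation}

\emph{Step 2: the trajectories.} The function $R\mapsto R/h(R)$ is continuous, vanishes at $0$ and tends to infinity. So there are positive multiples $v_k$ of $\mathbf e$ with $v_k/h(|v_k|)=\lambda_k\mathbf e$, and $|v_k|\to\infty$. Let $z_k=(0,v_k)$.

Fix $R>0$. Suppose that $|v_k|\geq2R$, $t\in\mathcal C_\theta$ and $|(x,v)-\Phi_tz_k|\leq R$. By concavity, the slopes of $h$ on $[|v_k|/2,\infty)$ lie between $0$ and $2h(|v_k|)/|v_k|$. Hence
\[
\Big|\frac{x}{h(|v|)}-t\lambda_k\mathbf e\Big|\leq\frac{R}{h(|v|)}+|v_k|\,\frac{\big|h(|v|)-h(|v_k|)\big|}{h(|v|)\,h(|v_k|)}\leq\frac{3R}{h(|v_k|/2)}.
\]
The right side tends to $0$ because $h$ is unbounded. Since $P$ is Lipschitz, (\ref{neg}) shows that $(x,v)\notin\omega_P$ for all large $k$, uniformly in $t$. Thus $\inf_{t\in\mathcal C_\theta}\dist(\Phi_tz_k,\omega_P)\to\infty$, and Lemma \ref{packet} gives (ii). \qed

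\begin{thebibliography}{99}

\bibitem{AM} P. Alphonse, J. Martin, Approximate null-controllability with uniform cost for the hypoelliptic Ornstein--Uhlenbeck equations, arXiv:2201.01516.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014) 2433--2475.

\bibitem{BEPS} K. Beauchard, M. Egidi, K. Pravda-Starov, Geometric conditions for the null-controllability of hypoelliptic quadratic parabolic equations with moving control supports, C. R. Math. Acad. Sci. Paris 358 (2020) 651--700.

\bibitem{BM} N. Burq, I. Moyano, Propagation of smallness and control for heat equations, arXiv:1912.07402.

\bibitem{GS} F. Gabel, A. Seelmann, A unified observability result for non-autonomous observation problems, arXiv:2307.10716.

\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.

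\bibitem{Ko} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, Proc. Amer. Math. Soc. 129 (2001) 3037--3047.

\bibitem{RM} J. Le Rousseau, I. Moyano, Null-controllability of the Kolmogorov equation in the whole phase space, J. Differential Equations 260 (2016) 3193--3233.

\bibitem{PW} K. D. Phung, G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013) 681--703.

\bibitem{S} R. Salem, Algebraic Numbers and Fourier Analysis, Heath, Boston, 1963.

\bibitem{SZ} R. Salem, A. Zygmund, Sur un th\'eor\`eme de Piatet\c{c}ki-Shapiro, C. R. Acad. Sci. Paris 240 (1955) 2040--2042.

\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang, Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, arXiv:1711.04279.

\bibitem{WZ} G. Wang, C. Zhang, Observability inequalities from measurable sets for some evolution equations, arXiv:1406.3422.

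\bibitem{Z} Y. Zhang, Unique continuation estimates for the Kolmogorov equation in the whole space, arXiv:1509.08292.

\end{thebibliography}

\end{document}
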